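\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{A square-root threshold for hitting set with small neighborhood property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\em $\tau$-small neighborhood cover} ($\tau$-SNC) property generalizes frequency $\tau$ and preserves approximation ratio $\tau$ for set cover. Frequency $\tau$ also gives ratio $O(\log\tau)$ for hitting set. We determine, up to logarithmic factors, what this second ratio becomes under $\tau$-SNC, for constant $\tau\geq2$. If the weights are equal, or if the layer depth is one, a randomized polynomial-time algorithm achieves ratio $O(\sqrt\tau\log\tau)$, although the integrality gap of the standard LP can approach $\tau$. Ratio $o(\sqrt\tau)$ is impossible even under both restrictions, unless $NP\subseteq BPP$. With arbitrary weights and depth, ratio $O(\tau)$ is achievable, and ratio $o(\tau/\log^2\tau)$ is NP-hard.
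\end{abstract}

\section{Introduction}

We consider the {\em minimum weight hitting set} (MinWHS) problem on set systems with the {\em small neighborhood cover} (SNC) property.

Suppose that every element of a set system lies in at most $f$ sets. Two classical guarantees follow. Choosing sets to cover all elements has approximation ratio $f$ \cite{BE}. Choosing elements to hit all sets has approximation ratio $1+\ln f$ \cite{Chvatal}, because the transposed system has sets of size at most $f$.

Agarwal {\it et al.} \cite{Agarwal} replaced bounded frequency by the much weaker $\tau$-SNC property. An element may now lie in many sets, as long as any union of them is already the union of $\tau$ of them. The condition is imposed layer by layer, and the number $L$ of layers is the {\em layer depth}. They showed that the first guarantee survives: weighted set cover has ratio $\tau$ at any depth. Ran, Zhang and Zhang \cite{Ran} obtained ratio $\tau(1+3\varepsilon)$ in parallel. Both papers treat $\tau$ as a constant, and in both, $L$ affects only the running time.

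This leaves a question about the second guarantee:

\medskip
$Q\colon$ How well can one {\em hit} all sets of a $\tau$-SNC system? Is the ratio still $O(\log\tau)$?
\medskip

The answer is about $\sqrt\tau$ for equal weights and about $\tau$ for general weights. Moreover, for general weights the layer depth affects the achievable ratio.

\subsection{Related work}

The $1$-SNC systems are the totally balanced ones. This class is closed under transposition, and both problems can be solved exactly on it \cite{HKS}. For $\tau\geq2$, transposition destroys the property. For example, the vertex cover system of $K_n$ is $2$-SNC, while its transpose needs $\tau=n-1$. So \cite{Agarwal,Ran} do not answer $Q$. The interval hitting problem listed in \cite{Ran} is a case where the transposed system is itself SNC.

For structured hitting set problems, the main general tools are $\varepsilon$-nets \cite{BG,ERS} and shallow cell complexity. The closest results are the quasi-uniform sampling algorithm of Chan {\it et al.} \cite{Chan} and, for equal weights, the algorithm of Aarts and Shmoys \cite{Aarts}. These apply to $\tau$-SNC systems with ratios depending on $\tau$. However, they compare their output with the standard LP, and no such comparison can give a ratio below $\tau$ (Example \ref{ex:gap}). We are not aware of an earlier ratio $o(\tau)$ for these systems, even with equal weights and $L=1$. On the negative side, the hardness of set cover with small sets \cite{Trevisan} gives the lower bound $\ln\tau-O(\ln\ln\tau)$.

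\subsection{Our Contributions}

For constant $\tau\geq2$ we prove the following bounds on the ratio achievable in polynomial time. The hidden constants are absolute, and the algorithms are randomized and sequential.

\begin{center}
\begin{tabular}{l|l|l}
instances & algorithm & hardness\\ \hline
equal weights, any depth & $O(\sqrt\tau\log\tau)$ & $\Omega(\sqrt\tau)$, if $NP\not\subseteq BPP$\\
any weights, depth one & $O(\sqrt\tau\log\tau)$ & $\Omega(\sqrt\tau)$, if $NP\not\subseteq BPP$\\
any weights, any depth & $O(\tau)$ & $\Omega(\tau/\log^2\tau)$, NP-hard
\end{tabular}
\end{center}

The main result is the $O(\sqrt\tau\log\tau)$ ratio (Theorem \ref{thm:main}). The exponent of its running time is polynomial in $\tau$. The lower bounds are Theorems \ref{thm:hard1} and \ref{thm:hard2}. The latter also gives NP-hardness factor $\Omega_L(\tau^{1-1/L})$ for weighted instances of each fixed depth $L\geq2$. As a consequence of the main result, weighted set cover has ratio $O(\sqrt d\log d)$ when every set meets at most $d$ other sets, for constant $d\geq2$. The frequency bound gives $d+1$ in that case.

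The square root arises as follows. We first sample elements at $\lambda$ times their LP values. Among the sets left unhit, the neighborhood of an element then has LP mass $O(\tau/\lambda)$ on average. Next we solve small local problems around random centers, and keep from each local solution only the neighbors of its center. This costs about $\tau/\lambda$ times the LP value, so $\lambda\approx\sqrt\tau$ balances the two steps. The difficulty is that a truncated local solution may miss some sets, and there are too many sets for a union bound. Lemma \ref{lem:key} shows that a sampling rate of $O(\log^2\tau)$ for the centers is nevertheless enough.

Several known ideas are used. Lemma \ref{lem:sample}$(i)$ is a version of Clarkson's sampling lemma \cite{Clarkson,GW}. Lemma \ref{lem:key} combines the fingerprints of Kleitman and Winston \cite{KW} with a sample compression argument in the style of Littlestone and Warmuth \cite{LW}. The outer loop is the round-or-cut method \cite{Carr}. The reductions use random degree reduction for label cover, as in \cite{Laekhanukit}, and are inspired by the multi-prover and multilayered constructions of \cite{Feige,DGKR}.

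Section \ref{sec:pre} gives definitions and the $O(\tau)$ ratio. Section \ref{sec:alg} contains the main algorithm and its analysis, and Section \ref{sec:hard} the lower bounds. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[MinWHS]
{\rm An instance consists of a ground set $X$ of size $n$, a collection $\cS$ of $m$ nonempty subsets of $X$, and nonnegative rational weights $w$ on $X$. A {\em hitting set} is a subset of $X$ that meets every member of $\cS$. The goal is to find one of minimum weight, and this weight is denoted by $\OPT$.}
\end{definition}

For $x\in\mathbb R_{\geq0}^X$ and $A\subseteq X$, the {\em mass} of $A$ is $x(A)=\sum_{e\in A}x(e)$. The vector $x|_A$ equals $x$ on $A$ and zero elsewhere. Let $\cR\subseteq\cS$. We call $x$ {\em feasible} for $\cR$ if $x(S)\geq1$ for all $S\in\cR$, and $\LP(\cR)$ is the minimum of $w\cdot x$ over such vectors. We write $\cR-A$ for the members of $\cR$ disjoint from $A$.

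\begin{definition}[$\tau$-SNC and layer depth \cite{Agarwal,Ran}]
{\rm An element $e\in X'\subseteq X$ is {\em $\tau$-SNC in $X'$} if every collection of sets containing $e$ has a subcollection of size at most $\tau$ that covers the same elements of $X'$. The system is {\em $\tau$-SNC} if every nonempty $X'$ has such an element. The first layer consists of all $\tau$-SNC elements in $X$. Each further layer is defined in the same way after deleting the earlier ones. The number $L$ of layers is the {\em layer depth}.}
\end{definition}

The condition only has to be tested on collections of $\tau+1$ sets, so the layers can be found in polynomial time for constant $\tau$.

\begin{example}\label{ex:gap}
{\rm Let $\cS$ consist of all subsets of size $n-\tau+1$, with unit weights. Each set omits only $\tau-1$ elements, so the system is $\tau$-SNC with $L=1$. Here $\OPT=\tau$, while $\LP(\cS)\leq n/(n-\tau+1)$. So the integrality gap approaches $\tau$ as $n$ grows.}
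\end{example}

\begin{definition}[SNC order]
{\rm A linear order $\preceq$ on $X$ is an {\em SNC order} if every $e$ is $\tau$-SNC in $X_e=\{f\colon f\succeq e\}$. It is {\em monotone} if $e\preceq f$ implies $w(e)\geq w(f)$.}
\end{definition}

Listing the layers one after another gives an SNC order, which is monotone when the weights are equal. When $L=1$, every order is an SNC order, so sorting by weight gives a monotone one.

Fix an SNC order. The {\em neighborhood} and the {\em forward neighborhood} of $e$ in $\cR$ are
$$
\Gamma_\cR(e)=\bigcup\{S\in\cR\colon e\in S\},\qquad \Gamma^+_\cR(e)=\Gamma_\cR(e)\cap X_e.
$$
Note that $f\in\Gamma_\cR(e)$ if and only if $e\in\Gamma_\cR(f)$. Since $\Gamma^+_\cR(e)$ is covered by at most $\tau$ members of $\cR$,
\begin{equation}\label{eq:base}
x(S\cap A)\leq\eta\ \mbox{ for all } S\in\cR\quad\Longrightarrow\quad x(\Gamma^+_\cR(e)\cap A)\leq\tau\eta.
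\end{equation}
A {\em $\lambda$-sample of $x$} contains each element $e$ independently with probability $\min\{1,\lambda x(e)\}$.

\begin{lemma}\label{lem:sample}
Let $H$ be a $\lambda$-sample of $x$, and let $\cR\subseteq\cS$.

$(i)$ For every $e\in X$, $\E\,x(\Gamma^+_{\cR-H}(e))\leq\tau/\lambda$.

$(ii)$ If $x$ is feasible for $\cR$, then $\E\,\LP(\cR-H)\leq(2\tau/\lambda)\,w\cdot x$.
\end{lemma}
\begin{proof}
For $f\in X_e$, let $E_f$ be the event that some $S_f\in\cR$ contains $e$ and $f$ and satisfies $S_f\cap H\cap X_e\subseteq\{f\}$. This event is independent of whether $f\in H$.

Consider the elements $f\in H\cap X_e$ for which $E_f$ holds. Each of them lies in its own set $S_f$ and in none of the others. Since $e$ is $\tau$-SNC in $X_e$, there are at most $\tau$ of them. Hence $\sum_{f\in X_e}\min\{1,\lambda x(f)\}\Pr(E_f)\leq\tau$. If $f\in\Gamma^+_{\cR-H}(e)$, then $E_f$ holds and $f\notin H$, which requires $\lambda x(f)<1$. This proves $(i)$.

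For $(ii)$, put $x'(e)=2x(e)\,x(\Gamma^+_{\cR-H}(e))$. Every $S\in\cR-H$ satisfies
$$
x'(S)\geq2\sum_{e\in S}x(e)\,x(S\cap X_e)\geq x(S)^2\geq1,
$$
and $\E\,w\cdot x'\leq(2\tau/\lambda)\,w\cdot x$ by $(i)$.
\end{proof}

\begin{lemma}\label{lem:linear}
For a $\tau$-SNC system with arbitrary weights and any $\cR\subseteq\cS$, a hitting set of $\cR$ with expected weight at most $9\tau\LP(\cR)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Repeat the following $\lceil\log_2m\rceil$ times: solve the LP for the unhit sets, and take a $4\tau$-sample of the solution. By Lemma \ref{lem:sample}$(ii)$, each repetition at least halves the expected LP value. So the samples have total expected weight at most $8\tau\LP(\cR)$, and the final LP value has expectation at most $\LP(\cR)/m$. Finish by taking the cheapest element of each unhit set. Each of these at most $m$ elements costs no more than the final LP value.
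\end{proof}

Monotonicity is used only through the next lemma.

\begin{lemma}\label{lem:mono}
If the SNC order is monotone, then for any $\cR\subseteq\cS$ and $A\subseteq X$,
$$
\sum_{e\in X}w(e)x(e)\,x(\Gamma_\cR(e)\cap A)\leq\sum_{e\in X}w(e)x(e)\,x(\Gamma^+_\cR(e)\cap A)+\sum_{f\in A}w(f)x(f)\,x(\Gamma^+_\cR(f)).
$$
\end{lemma}
\begin{proof}
The left side is the sum of $w(e)x(e)x(f)$ over the pairs with $f\in\Gamma_\cR(e)\cap A$. The pairs with $f\succeq e$ form the first sum on the right. Every other pair has $e\in\Gamma^+_\cR(f)$ and $w(e)\leq w(f)$, and is charged to the second sum.
\end{proof}

\section{Algorithm for MinWHS with $\tau$-SNC}\label{sec:alg}

In this section, $\tau\geq2$ and a monotone SNC order is fixed. Set
$$
k=2\tau^{20},\qquad t=\lceil c_0\ln^2\tau\rceil,\qquad\lambda=\lceil\sqrt{t\tau}\,\rceil,
$$
where $c_0$ is an absolute constant chosen in the proof of Lemma \ref{lem:key}.

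\subsection{Algorithm}

By Example \ref{ex:gap}, some feasible vectors cannot be rounded with loss $o(\tau)$, and the algorithm must be able to reject them. A {\em cut} for $x$ is a linear inequality which is violated by $x$ and satisfied by the indicator vector of every hitting set of $\cS$.

\begin{lemma}\label{lem:local}
Suppose that the union $U$ of $\mathcal F\subseteq\cS$ has mass $x(U)\leq k/2$. In polynomial time for constant $k$, one can find one of the following:

$(a)$ a distribution on hitting sets $O$ of $\mathcal F$ with $|O|\leq k$, such that $\Pr(e\in O)\leq2x(e)$ for every $e$;

$(b)$ a cut for $x$, whose encoding length is polynomial in $n$ independently of $x$.
\end{lemma}
\begin{proof}
If $\mathcal F$ is empty, take $O=\emptyset$. Otherwise list the family $\mathcal O$ of all hitting sets $O\subseteq U$ of $\mathcal F$ with $|O|\leq k$, and solve
$$
\max\Big\{\sum_{O\in\mathcal O}z(O)\colon\ z\geq0,\ \sum_{O\ni e}z(O)\leq x(e)\mbox{ for all }e\in U\Big\}.
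$$
If the value is at least $1/2$, then normalizing $z$ gives $(a)$. If not, a basic optimal dual solution $y\in\mathbb R^U_{\geq0}$ satisfies $\sum_{e\in U}y(e)x(e)<1/2$ and $y(O)\geq1$ for all $O\in\mathcal O$. So $\xi=x$ violates
$$
\sum_{e\in U}\Big(y(e)+\frac1k\Big)\xi(e)\geq1.
$$
Every hitting set $A$ of $\cS$ satisfies this inequality, because either $|A\cap U|\geq k$ or $A\cap U\in\mathcal O$.
\end{proof}

Algorithm \ref{algo} has three phases. The {\em localization phase} (lines \ref{l:first} to \ref{l:local}) samples a set $Z$ of {\em anchors} whose neighborhoods have bounded mass. The anchors only serve to define a local problem $\mathcal F_c$ for each {\em center} $c$. The union of $\mathcal F_c$ lies in the neighborhoods of at most $\tau^{15}$ anchors, each of mass at most $\tau^5$, so Lemma \ref{lem:local} applies to it. The {\em sampling phase} (lines \ref{l:H} to \ref{l:end}) takes a sample $H$ and a union $P$ of truncated local solutions. The {\em completion phase} (line \ref{l:rest}) hits the remaining sets.

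\begin{algorithm}[H]
\caption{Round$(x)$}\label{algo}
\textbf{Input}$\colon$ A vector $x\in[0,1]^X$ which is feasible for $\cS$

\textbf{Output}$\colon$ A hitting set of $\cS$, or a cut for $x$

\begin{algorithmic}[1]
\STATE $\cS_0\leftarrow\{S\in\cS\colon x(S)\leq\tau\}$; \ $Y\leftarrow\{e\colon x(\Gamma_{\cS_0}(e))>\tau^5\}$\label{l:first}
\STATE $\cR\leftarrow\{S\in\cS_0\colon x(S\cap Y)\leq\tau^{-2}\}$; \ $G\leftarrow\{e\notin Y\colon x(\Gamma_\cR(e)\cap Y)\leq1/16\}$
\STATE $Z\leftarrow$ a $\tau^2$-sample of $x|_G$; \ $V\leftarrow\{c\in X\colon|Z\cap\Gamma_\cR(c)|\leq\tau^{15}\}$
\STATE $\mathcal F_c\leftarrow\{S\in\cR\colon S\cap Z\cap\Gamma_\cR(c)\neq\emptyset\}$ for each $c\in V$
\STATE apply Lemma \ref{lem:local} to each $\mathcal F_c$; if a cut is found, return it; otherwise let $\mathcal D_c$ be the distribution found for $\mathcal F_c$\label{l:local}
\STATE $H\leftarrow$ a $\lambda$-sample of $x$; \ $N(e)\leftarrow\Gamma_{\cR-H}(e)$ for each $e\in X$; \ $P\leftarrow\emptyset$\label{l:H}
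\FOR{each pair $(c,s)\in V\times\{1,\ldots,t\}$, independently}
\STATE with probability $x(c)$, draw $O$ from $\mathcal D_c$ and set $P\leftarrow P\cup(O\cap N(c))$
\ENDFOR\label{l:end}
\STATE find a hitting set $P'$ of $\cS-(H\cup P)$ by Lemma \ref{lem:linear}\label{l:rest}
\RETURN $H\cup P\cup P'$
\end{algorithmic}
\end{algorithm}

We call a pair $(c,s)$ a {\em trial} with center $c$. The trial is {\em active} if it draws a set $O$.

\subsection{Analysis}

Write $W=w\cdot x$. Let $\cS_1$ consist of the sets that lie outside $\cR$ or contain no anchor. An anchor $p\in Z$ is {\em regular} if $x(\Gamma_\cR(p)\setminus V)\leq1/8$. The first lemma shows that localization loses little.

\begin{lemma}\label{lem:loc}
$(i)$ $\E\,\LP(\cS_1)=O(W/\tau)$.

$(ii)$ Conditioned on $p\in Z$, the anchor $p$ is regular with probability at least $1-32\tau^{-3}$.
\end{lemma}
\begin{proof}
Put $\nu(A)=\sum_{e\in A}w(e)x(e)$. By \eqref{eq:base}, every forward neighborhood in $\cS_0$ has mass at most $\tau^2$. Lemma \ref{lem:mono}, applied to $\cS_0$ with $A=X$, gives $\sum_ew(e)x(e)\,x(\Gamma_{\cS_0}(e))\leq2\tau^2W$. Hence $\nu(Y)\leq2W/\tau^3$. Applying Lemma \ref{lem:mono} and \eqref{eq:base} to $\cR$ with $A=Y$, we get
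$$
\sum_ew(e)x(e)\,x(\Gamma_\cR(e)\cap Y)\leq W/\tau+\tau^2\nu(Y)\leq3W/\tau.
$$
Hence $\nu(X\setminus G)\leq\nu(Y)+48W/\tau\leq50W/\tau$.

So the vector $x/\tau+\tau^2x|_Y+2x|_{X\setminus G}$ has weight $O(W/\tau)$. It is feasible for all sets outside $\cR$ and all sets with $x(S\cap G)\leq1/2$. For the other sets, $2x|_G$ is feasible, and $Z$ is a $(\tau^2/2)$-sample of this vector. By Lemma \ref{lem:sample}$(ii)$, those among them that miss $Z$ have expected LP value at most $8W/\tau$. This proves $(i)$.

Now condition on $p\in Z$. For $c\notin Y$ we have $\E|Z\cap\Gamma_\cR(c)|\leq1+\tau^2\tau^5\leq2\tau^7$, and so $\Pr(c\notin V)\leq2\tau^{-8}$. Since $x(\Gamma_\cR(p))\leq\tau^5$, the set $\Gamma_\cR(p)\setminus(V\cup Y)$ has expected mass at most $2\tau^{-3}$. By Markov's inequality, its mass exceeds $1/16$ with probability at most $32\tau^{-3}$. Finally, $x(\Gamma_\cR(p)\cap Y)\leq1/16$ because $p\in G$. This proves $(ii)$.
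\end{proof}

The next lemma is the central step. It treats all sets through one anchor at the same time.

\begin{lemma}\label{lem:key}
Fix outcomes of $Z$ and $H$ for which no cut is returned, and let $p$ be a regular anchor. With probability at least $1-\tau^{-3}$, the set $P$ hits every member of $\cR-H$ that contains $p$.
\end{lemma}
\begin{proof}
Put $K=\tau^5$, $\ell=\ln(2K)$, $\Omega=N(p)\cap V$ and $\Omega'=N(p)\setminus V$. Then $x(\Omega)\leq K$ and $x(\Omega')\leq1/8$. In this proof we consider only the trials whose center lies in $\Omega$. For such a center $c$ we have $p\in Z\cap\Gamma_\cR(c)$, and therefore
\begin{equation}\label{eq:hits}
\mbox{the set $O$ of an active trial meets every member of $\cR$ that contains $p$.}
\end{equation}
Let $D$ consist of $p$ and all elements of the sets $O$ drawn by these trials.

A {\em certificate of length $j\geq1$} is a sequence $f_1,\ldots,f_j$ of elements, repetitions allowed, together with an index $0\leq i<j$. It determines
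$$
C_0=\Omega,\qquad C_h=C_{h-1}\cap N(f_h)\quad(1\leq h\leq j),\qquad\mu_h=x(C_h),
$$
$$
a=\mu_i-\mu_{i+1},\qquad T=\{f\in C_j\colon x(C_i\setminus N(f))\leq a\}.
$$
The certificate is {\em admissible} if
\begin{equation}\label{eq:adm}
j\leq8\ell K+1,\qquad a\mu_j\leq\mu_i/8,\qquad\mu_i\geq j/(16\ell).
\end{equation}
For a given certificate, none of this depends on the outcomes of the trials. A trial {\em refutes} the certificate if it is active, its center $c$ lies in $C_i$, and its set $O$ is disjoint from $\Omega'\cup(T\setminus N(c))$.

\vskip 0.2cm {\bf Claim 1.} If $P$ misses a set $S\in\cR-H$ containing $p$, then some admissible certificate with $f_1,\ldots,f_j\in D$ is refuted by no trial.

For $h=0,1,2,\ldots$, choose $f_{h+1}$ to maximize $x(C_h\setminus N(f))$ over $f\in S\cap D$. This is possible because $p\in S\cap D$. Every $f\in S$ satisfies $S\subseteq N(f)$. So $S\cap\Omega\subseteq C_h$ for all $h$, and
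$$
K\geq\mu_h\geq x(S)-x(\Omega')\geq7/8.
$$
Stop at the least $j$ with $j\geq8\ell\mu_j$. Then $2\leq j\leq8\ell K+1$. Since
$$
\sum_{h=0}^{j-1}\frac{\mu_h-\mu_{h+1}}{\mu_h}\leq\ln\frac{\mu_0}{\mu_j}\leq\ell,
$$
some index $i<j$ has $(\mu_i-\mu_{i+1})/\mu_i\leq\ell/j\leq1/(8\mu_j)$. By the minimality of $j$,
$$
\mu_i\geq\mu_{j-1}>\frac{j-1}{8\ell}\geq\frac j{16\ell}.
$$
So this certificate is admissible.

Consider an active trial with center $c\in C_i$ and set $O$. By \eqref{eq:hits}, there is an element $o\in O\cap S$. Since $P$ misses $S$, we have $o\notin N(c)$. If $o\notin\Omega'$, then $o\in S\cap\Omega\subseteq C_j$. Moreover $o\in S\cap D$, so the choice of $f_{i+1}$ gives $x(C_i\setminus N(o))\leq a$. Thus $o\in\Omega'$ or $o\in T\setminus N(c)$, and the trial does not refute the certificate. This proves Claim 1.

\vskip 0.2cm {\bf Claim 2.} For a fixed admissible certificate of length $j$, the probabilities with which the individual trials refute it sum to at least $tj/(32\ell)$.

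By the symmetry of neighborhoods and \eqref{eq:adm},
$$
\sum_{c\in C_i}x(c)\,x(T\setminus N(c))=\sum_{f\in T}x(f)\,x(C_i\setminus N(f))\leq a\mu_j\leq\frac{\mu_i}8.
$$
The marginals of $\mathcal D_c$ are at most $2x$. So the sum in question is at least
$$
t\sum_{c\in C_i}x(c)\big(1-2x(\Omega')-2x(T\setminus N(c))\big)\geq t\Big(\mu_i-\frac{\mu_i}4-\frac{\mu_i}4\Big)\geq\frac{tj}{32\ell}.
$$
This proves Claim 2.

\vskip 0.2cm It remains to take a union bound. If a certificate of length $j$ has its entries in $D$, then there is a set $J$ of at most $j$ active trials whose sets contain all its entries other than $p$.

Fix $j\leq8\ell K+1$ and a set $J$ of at most $j$ trials. Condition on these trials being active and on the sets they draw. At most $jk+1$ elements are then available as entries. They form at most $j(jk+1)^j\leq(2(jk+1))^j$ certificates. The trials outside $J$ are independent of the conditioning and of one another. By Claim 2, a given admissible certificate is refuted by none of them with probability at most $\exp(j-tj/(32\ell))$.

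The activation probabilities of all trials sum to at most $tK$. Hence
$$
\sum_{|J|\leq j}\Pr(\mbox{all trials of $J$ are active})\leq\sum_{h=0}^j(tK)^h\leq(tK+1)^j.
$$
By Claim 1, the failure probability is therefore at most $\sum_{j\geq1}\beta^j$, where
$$
\beta=2(tK+1)\big((8\ell K+1)k+1\big)\exp\Big(1-\frac t{32\ell}\Big).
$$
Since $\ell\leq6\ln\tau$, for $c_0\geq1$ we have $\beta\leq c_0\tau^{O(1)-c_0/192}$, with an absolute constant in the exponent. So a sufficiently large $c_0$ gives $\beta\leq\tau^{-3}/2$ for all $\tau\geq2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cost}
Let the cost of a run of Algorithm \ref{algo} be the weight of its output, or zero if it returns a cut. The expected cost is at most $\rho W$, where $\rho=O(\sqrt\tau\log\tau)$.
\end{lemma}
\begin{proof}
Sets that a run does not construct are counted as empty. First, $\E\,w(H)\leq\lambda W$. Given $Z$ and $H$, the expected weight of $P$ is at most
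\begin{align*}
t\sum_{c\in X}x(c)\sum_{e\in N(c)}2w(e)x(e)&=2t\sum_{e\in X}w(e)x(e)\,x(N(e))\\
&\leq4t\sum_{e\in X}w(e)x(e)\,x(\Gamma^+_{\cR-H}(e)),
\end{align*}
where the inequality is Lemma \ref{lem:mono} with $A=X$. By Lemma \ref{lem:sample}$(i)$, $\E\,w(P)\leq4t\tau W/\lambda$.

Let $Z'$ be the set of anchors that lie in some member of $\cR-(H\cup P)$. By Lemma \ref{lem:loc}$(ii)$ and Lemma \ref{lem:key}, $\Pr(p\in Z')\leq\tau^2x(p)\cdot33\tau^{-3}$ for every $p$. So $\E\,w(Z')\leq33W/\tau$. Every member of $\cS-(H\cup P)$ belongs to $\cS_1$ or meets $Z'$. Hence
$$
\LP(\cS-(H\cup P))\leq\LP(\cS_1)+w(Z').
$$
By Lemma \ref{lem:loc}$(i)$ and Lemma \ref{lem:linear}, $\E\,w(P')=9\tau\cdot O(W/\tau)=O(W)$. The total is $(\lambda+4t\tau/\lambda+O(1))W=O(\sqrt{t\tau})\,W$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\tau\geq2$. For a MinWHS instance with a monotone SNC order, a hitting set of weight $O(\sqrt\tau\log\tau)\cdot\OPT$ can be found in expected polynomial time. In particular, this holds for all $\tau$-SNC instances with equal weights, and for all weighted $\tau$-SNC instances of depth one.
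\end{theorem}
\begin{proof}
Let $b=\max_{S\in\cS}\min_{e\in S}w(e)$, so that $b\leq\OPT\leq nb$. If $b=0$, output the elements of weight zero. Otherwise try the budgets $B=2^ib$ for $0\leq i\leq\lceil\log_2n\rceil$.

Let $Q_B$ be the convex hull of the indicator vectors of the hitting sets of weight at most $B$. Given a separation oracle with answers of polynomial encoding length, the ellipsoid method decides with polynomially many queries whether this $0/1$ polytope is empty \cite{GLS}. We answer a query $x$ as follows. If $x$ violates $0\leq x\leq1$, or $w\cdot x\leq B$, or some constraint $x(S)\geq1$, we return that constraint. Otherwise we repeat Round$(x)$ until it gives a cut or a hitting set of weight at most $2\rho B$. By Lemma \ref{lem:cost} and Markov's inequality, this takes at most two repetitions in expectation. A cut is returned to the ellipsoid method, and a hitting set ends the run for this budget.

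If no hitting set is found, then every query has been separated from $Q_B$, and the method certifies that $Q_B$ is empty. So every budget $B\geq\OPT$ produces a hitting set. One of these budgets is at most $2\,\OPT$, and the lightest set found has weight at most $4\rho\,\OPT$. The running time is polynomial with exponent $O(k)$.
\end{proof}

\begin{corollary}
Fix $d\geq2$. On weighted set cover instances in which every set meets at most $d$ other sets, ratio $O(\sqrt d\log d)$ is achievable in expected polynomial time.
\end{corollary}
\begin{proof}
In the transposed system every neighborhood has at most $d+1$ elements. So this system is $(d+1)$-SNC with depth one, and its hitting sets are the original set covers.
\end{proof}

\section{Hardness of MinWHS with $\tau$-SNC}\label{sec:hard}

\subsection{Construction}

A {\em label cover} instance is a biregular bipartite graph $(V_1,V_2,E)$ with a map $\pi_{uv}\colon[q]\to[q]$ for each edge $uv$, where $u\in V_1$, $v\in V_2$ and $[q]=\{1,\ldots,q\}$. A labeling $\sigma$ of the vertices satisfies the edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}; see \cite{Feige} for biregularity.

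\begin{theorem}\label{thm:lc}
There is a constant $\gamma>0$ such that, for arbitrarily large constants $q$, it is NP-hard to distinguish {\em yes-instances}, in which some labeling satisfies all edges, from {\em no-instances}, in which every labeling satisfies at most a $q^{-\gamma}$ fraction of them.
\end{theorem}

Both reductions turn constraints into sets in the same way. Fix an integer $r\geq1$. Suppose we have variables $z$ with label sets $\Sigma_z$ of size at least $r$. A constraint consists of a set $Q$ of variables and a family of allowed tuples of labels for them.

The ground set is $X=\{(z,a)\colon a\in\Sigma_z\}$. Consider a constraint on $Q$, and subsets $B_z\subseteq\Sigma_z$ of size less than $r$, for $z\in Q$, whose product contains no allowed tuple. For every such choice we create the set
$$
\{(z,a)\colon z\in Q,\ a\in\Sigma_z\setminus B_z\}.
$$
The system has polynomial size when the label sets and the sets $Q$ have constant size. For $A\subseteq X$, the {\em list} of $z$ is $A_z=\{a\colon(z,a)\in A\}$. A list is {\em short} if it has fewer than $r$ labels, and {\em long} otherwise.

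\begin{lemma}\label{lem:gadget}
$(i)$ $A$ is a hitting set if and only if, for every constraint, one of its lists is long or the product of its lists contains an allowed tuple.

$(ii)$ Let $e\in X'\subseteq X$. If the elements of $\Gamma_\cS(e)\cap X'$ belong to at most $g$ variables, then $e$ is $gr$-SNC in $X'$.
\end{lemma}
\begin{proof}
The set $A$ misses the displayed set exactly when $A_z\subseteq B_z$ for all $z\in Q$. Such a choice of the $B_z$ exists exactly when the lists are all short and contain no allowed tuple. This gives $(i)$.

For $(ii)$, take a collection of sets containing $e$, and a variable $z$ that occurs in their union within $X'$. One member of the collection contains all but at most $r-1$ labels of $z$. At most $r-1$ further members cover the remaining labels of $z$ in the union. Doing this for each variable uses at most $gr$ sets.
\end{proof}

The bound in $(ii)$ does not depend on the number of labels. So $q$ can be taken as large as we wish without changing $\tau$.

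\subsection{Analysis}

\begin{theorem}\label{thm:hard1}
Assume $NP\not\subseteq BPP$. There is a constant $c>0$ such that, for every sufficiently large constant $\tau$, no randomized polynomial-time algorithm has ratio $c\sqrt\tau$ on $\tau$-SNC instances with unit weights and depth one.
\end{theorem}
\begin{proof}
Let $r=\lfloor\sqrt{\tau/42}\rfloor$ and $\kappa=\min\{1/164,\gamma/8\}$. Take a label cover instance with $q$ sufficiently large in terms of $r$, and put $M=|E|$. Replace each vertex by as many copies as its degree. The $2M$ copies are the variables, each with label set $[q]$.

Sample $rM$ constraints independently. Each is obtained by choosing a uniform edge $uv$ and imposing $\pi_{uv}$ on a uniform copy of $u$ and a uniform copy of $v$. Then delete every constraint that has a variable lying in more than $40r$ other sampled constraints. Each variable of a constraint lies in fewer than $r$ others in expectation, so a constraint is deleted with probability at most $1/20$. Hence, with probability at least $4/5$, at most $rM/4$ constraints are deleted.

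Build the set system from the remaining constraints. Each variable lies in at most $41r$ of them. By Lemma \ref{lem:gadget}$(ii)$, every element is $42r^2$-SNC in $X$. So the system is $\tau$-SNC with depth one. A yes-instance always gives a hitting set of size $2M$.

Consider a no-instance. Say that $A\subseteq X$ {\em satisfies} a constraint if both lists are short and contain an allowed pair. For a fixed $A$, label each original vertex by choosing a uniform copy and a uniform label from its list, or any label if that list is empty. If $A$ satisfies a random constraint with probability $\alpha$, then this labeling satisfies an expected fraction at least $\alpha/r^2$ of $E$. Thus $\alpha\leq r^2q^{-\gamma}\leq q^{-\gamma/2}$. So $A$ satisfies at least $rM/2$ sampled constraints with probability at most $2^{rM}q^{-\gamma rM/4}$.

Since $\sum_{A\subseteq X}q^{-|A|}=(1+1/q)^{2Mq}\leq8^M$, at most $8^Mq^{\kappa rM}$ sets $A$ have size at most $\kappa rM$. The probability that one of them satisfies at least $rM/2$ sampled constraints is at most $(16q^{-\gamma/8})^{rM}\leq1/10$.

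Suppose that this does not happen and that at most $rM/4$ constraints are deleted. Both hold with probability at least $7/10$. A set $A$ of size at most $\kappa rM$ has at most $\kappa M$ long lists, and they occur in at most $41r\kappa M\leq rM/4$ remaining constraints. If $A$ were a hitting set, then by Lemma \ref{lem:gadget}$(i)$ it would satisfy at least $rM/2$ constraints, a contradiction. So $\OPT>\kappa rM$, and ratio $\kappa r/2=\Omega(\sqrt\tau)$ would distinguish the two cases of Theorem \ref{thm:lc}.
\end{proof}

In this proof, forcing about $r$ labels per variable required about $r$ neighboring variables, which gave $\tau\approx r^2$. With weights and several layers, $O(\log r)$ forward neighbors are enough.

\begin{theorem}\label{thm:hard2}
Let $s\geq2$, $h\geq1$ and $\tau\geq(2sh+1)s^h$ be fixed integers. For $\tau$-SNC instances of MinWHS with depth at most $h+1$, it is NP-hard to distinguish $\OPT\leq h+1$ from $\OPT>s^h/4$, provided $s^h\geq4(h+1)$. Consequently, for sufficiently large constant $\tau$, MinWHS is NP-hard to approximate within

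$(i)$ a factor $\Omega(\tau/\log^2\tau)$, on instances of depth $O(\log\tau)$;

$(ii)$ a factor $\Omega_L(\tau^{1-1/L})$, on instances of depth at most $L$, for each fixed $L\geq2$.
\end{theorem}
\begin{proof}
Let $r=s^h$, and take a label cover instance with $q\geq r$ and $4s^2hr^2q^{-\gamma}<1/2$. A {\em star} is a tuple $\theta=(v;u_1,\ldots,u_{2s})$, where $v\in V_2$ and the $u_j$ are neighbors of $v$, repetitions allowed. By biregularity, a uniform star consists of a uniform $v$ and independent uniform neighbors of $v$, and each $u_j$ is uniform in $V_1$.

For $1\leq i\leq h$, the variables of {\em level} $i$ are the tuples $(\theta_1,\ldots,\theta_{i-1},u)$ of $i-1$ stars and a vertex $u\in V_1$. They have label set $[q]$. The variables of level $h+1$ are the tuples $z=(\theta_1,\ldots,\theta_h)$, with label set $[q]^h$. For such a variable $z$, write
$$
\theta_i=(v_i;u_{i,1},\ldots,u_{i,2s}),\qquad z_{i,j}=(\theta_1,\ldots,\theta_{i-1},u_{i,j}),\qquad\pi_{i,j}=\pi_{u_{i,j}v_i}.
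$$
For every $z$ and every $(j_1,\ldots,j_h)\in[2s]^h$, create a constraint on $z,z_{1,j_1},\ldots,z_{h,j_h}$. It allows the labels $(b_1,\ldots,b_h),a_1,\ldots,a_h$ exactly when $b_i=\pi_{i,j_i}(a_i)$ for all $i$. Build the set system from these constraints. If level $i$ has $n_i$ variables, give each of its elements weight $1/n_i$.

\vskip 0.2cm {\bf Claim 1.} The system is $\tau$-SNC with depth at most $h+1$.

All constraints containing a given variable of level $i$ share $\theta_1,\ldots,\theta_{i-1}$. Within the levels $1,\ldots,i$ they therefore involve only this variable and at most $2s(i-1)$ others. By Lemma \ref{lem:gadget}$(ii)$, an element of level $i$ is $\tau$-SNC in every subset of these levels that contains it. So the elements of highest level in any nonempty $X'$ are $\tau$-SNC in $X'$, and Claim 1 follows.

\vskip 0.2cm For a yes-instance with satisfying labeling $\sigma$, give the variable $(\theta_1,\ldots,\theta_{i-1},u)$ the label $\sigma(u)$, and give $z$ the label $(\sigma(v_1),\ldots,\sigma(v_h))$. This is a hitting set of weight $h+1$.

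\vskip 0.2cm {\bf Claim 2.} For a no-instance, every hitting set has weight more than $r/4$.

Suppose that $A$ is a hitting set with $w(A)\leq r/4$. Its weight $W_i$ on level $i$ is the average list size on that level. Choose $z=(\theta_1,\ldots,\theta_h)$ uniformly. Then each $z_{i,j}$ is uniform on level $i$. The list of $z$ is long with probability at most $W_{h+1}/r$. For $i\leq h$, more than $s$ of the $2s$ lists $A_{z_{i,j}}$ are long with probability at most $2W_i/r$. These events have total probability at most $2w(A)/r\leq1/2$.

Say that $j\neq j'$ {\em collide} on level $i$ if the lists $A_{z_{i,j}}$ and $A_{z_{i,j'}}$ are short and their images under $\pi_{i,j}$ and $\pi_{i,j'}$ intersect. Condition on $\theta_1,\ldots,\theta_{i-1}$, which fixes a list for each $u\in V_1$. Label each $u$ uniformly from its list. Label each $v\in V_2$ by choosing a uniform neighbor $u'$, drawing a fresh uniform label from its list, and applying $\pi_{u'v}$. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least the collision probability divided by $r^2$. So $j$ and $j'$ collide with probability at most $r^2q^{-\gamma}$. By the choice of $q$, the probability of any collision on any level is less than $1/2$.

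Hence there is a variable $z$ with a short list, with no collision, and with at least $s$ indices $j$ on each level $i\leq h$ for which $A_{z_{i,j}}$ is short. Choosing one such index on each level gives at least $s^h$ constraints in which all lists are short. By Lemma \ref{lem:gadget}$(i)$, for each choice $(j_1,\ldots,j_h)$ the list $A_z$ contains a label $(b_1,\ldots,b_h)$ with $b_i\in\pi_{i,j_i}(A_{z_{i,j_i}})$ for all $i$. Two choices that differ on level $i$ give different values of $b_i$, since there is no collision. So $|A_z|\geq s^h=r$, although $A_z$ is short. This proves Claim 2.

\vskip 0.2cm The hardness factor is $s^h/(4(h+1))$. For $(i)$, take $s=2$ and the largest $h$ with $(4h+1)2^h\leq\tau$, so that $2^h=\Theta(\tau/\log\tau)$. For $(ii)$, take $h=L-1$ and $s=\lfloor(\tau/(2L))^{1/L}\rfloor$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

The $\tau$-SNC property behaves like frequency $\tau$ for covering, but not for hitting. Assume $NP\not\subseteq BPP$ and let $\tau$ be constant. Then the best randomized polynomial-time ratio for hitting set is $\sqrt\tau$ up to a factor $O(\log\tau)$ when the weights are equal or the depth is one. In general it is $\tau$ up to a factor $O(\log^2\tau)$.

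Three questions remain. The first is to close the logarithmic gaps. The second is the right exponent for weighted instances of fixed depth $L\geq2$, which our results only place between $1-1/L$ and $1$. The third concerns efficiency. Theorem \ref{thm:main} enumerates subsets of size $\tau^{O(1)}$ and uses the ellipsoid method. We do not know whether its ratio can be reached in time polynomial in both $\tau$ and the input size, or in parallel.

\begin{thebibliography}{99}\small

\bibitem{Aarts} S. Aarts, D. B. Shmoys, Hitting sets when the shallow cell complexity is small, arXiv:2302.11637, 2023.

\bibitem{Agarwal} A. Agarwal, V. T. Chakaravarthy, A. R. Choudhury, S. Roy, Y. Sabharwal, Distributed and parallel algorithms for set cover problems with small neighborhood covers, FSTTCS 2013; arXiv:1312.7217.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

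\bibitem{BE} R. Bar-Yehuda, S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, J. Algorithms 2 (1981).

\bibitem{BG} H. Br\"onnimann, M. T. Goodrich, Almost optimal set covers in finite VC-dimension, Discrete Comput. Geom. 14 (1995).

\bibitem{Carr} R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, SODA 2000.

\bibitem{Chan} T. M. Chan, E. Grant, J. K\"onemann, M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, SODA 2012.

\bibitem{Chvatal} V. Chv\'atal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (1979).

\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005).

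\bibitem{ERS} G. Even, D. Rawitz, S. Shahar, Hitting sets when the VC-dimension is small, Inform. Process. Lett. 95 (2005).

\bibitem{Feige} U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).

\bibitem{GW} B. G\"artner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001).

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988, Chapter 6.

\bibitem{HKS} A. J. Hoffman, A. W. J. Kolen, M. Sakarovitch, Totally-balanced and greedy matrices, SIAM J. Algebraic Discrete Methods 6 (1985).

\bibitem{KW} D. J. Kleitman, K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982).

\bibitem{Laekhanukit} B. Laekhanukit, Parameters of two-prover-one-round game and the hardness of connectivity problems, SODA 2014.

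\bibitem{LW} N. Littlestone, M. K. Warmuth, Relating data compression and learnability, manuscript, 1986.

\bibitem{Ran} Y. Ran, Y. Zhang, Z. Zhang, A parallel algorithm for minimum weight set cover with small neighborhood property, arXiv:2202.03872, 2022.

\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

\bibitem{Trevisan} L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, STOC 2001.

\end{thebibliography}

\end{document}
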